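# Learning POMDPs without Resets: Square-Root Regret from Finite Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic goal in reinforcement learning is to act near-optimally along one uninterrupted trajectory. When the state is observed, finite diameter is enough for $\sqrt T$ regret. When the state is hidden, known $\sqrt T$ guarantees need either resets or rapidly mixing, invertible dynamics, and they rely on planning oracles. We show that these requirements can all be dropped when the emission distributions are linearly independent. For every $\gamma$-observable POMDP of diameter $D$, our algorithm has regret $\widetilde O(\sqrt T)$ against the best history-dependent policy, with a leading factor polynomial in $D$, $1/\gamma$ and the size of the model. It uses no oracle, runs in quasi-polynomial time, and tolerates a given budget of adversarial corruption at linear cost. The analysis rests on a structural result: the span of the optimal value function is at most quadratic in the diameter, and the quadratic dependence is necessary.

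## 1 Introduction

We study online learning in an unknown *partially observable Markov decision process* (POMDP) without resets. In each round an agent sees a noisy signal of a hidden state, chooses an action, and collects a reward. The process never restarts, so the agent must recover from its own mistakes. For fully observed systems this problem is well understood. If any state can be reached from any other in $D$ expected steps, then $\widetilde O(DS\sqrt{AT})$ regret is achievable with $S$ states and $A$ actions (Jaksch et al., 2010).

To our knowledge, no analogous result is available under partial observability, even with informative observations and unlimited computation. Existing guarantees fall into three groups.

- Even-Dar et al. (2005) learn connected POMDPs without resets, but convergence can take exponential time.
- Polynomial regret bounds without resets come from spectral estimation. Xiong et al. (2022) obtain $\widetilde O(T^{2/3})$ regret, and Russo et al. (2025b) improve this to $\widetilde O(\sqrt T)$. Both assume that all transition probabilities are bounded away from zero, that the transition matrices are invertible, and that an optimistic planning oracle is available. The first assumption already excludes a robot on a grid with a noisy position sensor.
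- Results that allow arbitrary transitions are episodic. They either use intractable oracles (Jin et al., 2020; Liu et al., 2022) or need quasi-polynomially many episodes (Golowich et al., 2022b).

**Contributions.** We prove that observability and finite diameter suffice. Consider a $\gamma$-observable POMDP with $S$ states, $A$ actions, $d$ observations and diameter $D$, whose transitions and emissions are both unknown. Our algorithm, IV-UCRL, has regret

$$\widetilde O\Big(D\,(D+\gamma^{-2})\,S^2d^2\gamma^{-3}\sqrt{AT}\Big)$$

and runs in time $(dA)^{O(\gamma^{-2}\log(ST/\gamma))}$. The transitions may be sparse, singular or periodic. The dependence on $T$ is optimal up to logarithms, and we have not tried to optimize the other factors. If an adversary perturbs the dynamics and the sensor with known total budget $C$, the regret grows by a term linear in $C$.

**Our techniques.** We first bound the long-run advantage of one belief over another. In an MDP the agent can simply travel to the best state. In a POMDP it may pass through that state without knowing, and we use filter stability to show that it can still profit from such visits.

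The algorithm never estimates a POMDP. It plans against *every* observation process, and charges each process a penalty for predictions that the data have not yet supported. This is a convex-concave game. Its dual variables serve as instrumental variables (IV): along the real trajectory, either the agent earns the promised reward or the instruments yield a new linear constraint on the model. The constraints hold conditionally on any history, which is why mixing is unnecessary.

### 1.1 Organization

Section 2 defines the model. Our results are divided as follows.

- Section 3, a warm-up that involves no learning, bounds the span of the value function by the diameter.
- Section 4 gives IV-UCRL, its regret bound in terms of the span, and its planner.

Sections 5 and 6 cover further related work and open questions. Complete proofs appear in the appendix.

## 2 Problem Setting

A POMDP has finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal O$, of sizes $S$, $A\ge2$ and $d$. It has column-stochastic transition matrices $P_a\in\mathbb R^{S\times S}$ and a column-stochastic emission matrix $\Phi\in\mathbb R^{d\times S}$. These matrices and the law of $s_1$ are unknown.

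In round $t\le T$ the learner sees $o_t\sim\Phi(\cdot,s_t)$, plays $a_t$, and earns $r(o_t,a_t)\in[0,1]$, where $r$ is known. Then $s_{t+1}\sim P_{a_t}(\cdot,s_t)$. A *policy* may use all observations and actions so far, but not the states.

**Assumption 1 (Observability).** There is $\gamma\in(0,1]$ such that $\|\Phi x\|_1\ge\gamma\|x\|_1$ for all $x\in\mathbb R^S$.

Some $\gamma>0$ works exactly when the columns of $\Phi$ are linearly independent. Even-Dar et al. (2007) and Golowich et al. (2022a) impose the inequality only when the entries of $x$ sum to zero. Their version implies ours with $\gamma/3$: subtract $(\sum_sx_s)\,b$ from $x$ for any distribution $b$, and use $|\sum_sx_s|\le\|\Phi x\|_1$.

**Regret.** Let $V_n(b)$ be the largest expected reward of a policy over $n$ rounds when $s_1$ has law $b$. We call $b$ a *belief*, and define

$$\mathrm{Reg}(T):=\max_bV_T(b)-\sum_{t=1}^Tr(o_t,a_t).$$

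The sequence $\max_bV_n(b)$ is subadditive. So the benchmark is at least $T$ times the optimal long-run average reward, and our bounds also cover the usual average-reward regret.

**Definition 1 (Diameter and span).** The *diameter* $D$ is the least positive integer such that, for all states $s,s'$, some policy started at $s$ visits $s'$ after at most $D$ actions in expectation. The *span* is

$$\mathrm{sp}_T:=\max_{n\le T}\Big(\max_bV_n(b)-\min_bV_n(b)\Big).$$

The policy is not required to recognize its visit to $s'$. Since uniformly random play is a policy, $D$ is finite exactly when the hidden MDP is communicating. If all transition probabilities are at least $p$, then $D\le\lceil1/p\rceil$.

**Corruption.** We also let an adversary alter the law of each draw of $o_t$ and $s_{t+1}$. It sees all earlier states, observations and actions, but not the learner's private randomness. For each draw it pays the $\ell_1$ distance between the actual and nominal laws, and its total payment is at most $C$. The quantities $V_n$, $D$ and $\mathrm{sp}_T$ always refer to the nominal model. The standard problem is the case $C=0$.

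### 2.1 Additional Notation

We write $\langle x\rangle$ for the sum of the entries of $x$, $\mathbf e_j$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $\|x\|_\Lambda^2=x^\top\Lambda x$. Distances to sets and Lipschitz constants are in $\ell_1$. The notation $\widetilde O$ hides logarithms of the parameters. Running time counts operations on real numbers.

A *word* is a string of letters $i=(o,a)\in\mathcal O\times\mathcal A$. For a nonempty word $v$, $r(v)$ is the reward of its last letter. Put $M_{(o,a)}=P_a\,\mathrm{diag}(\Phi(o,\cdot))$ and $M_{i_1\cdots i_n}=M_{i_n}\cdots M_{i_1}$.

We represent policies in sequence form (Koller et al., 1996): $\pi\ge0$, $\pi(\emptyset)=1$, and $\sum_a\pi(woa)=\pi(w)$ for all $w,o$. From belief $b$, the word $w$ occurs with probability $\pi(w)\langle M_wb\rangle$. Stochasticity of $P_a$ and $\Phi$ gives

$$\sum_i\pi(wi)\|M_ix\|_1\le\pi(w)\|x\|_1\qquad\text{for all }x\in\mathbb R^S.\tag{1}$$

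Extend $V_n$ homogeneously to $\mathbb R^S_+$. It is a maximum of linear functions with coefficients in $[0,n]$, hence convex and $n$-Lipschitz. Dynamic programming gives

$$V_{n+L}(b)=\max_\pi\Big\{\sum_{1\le|v|\le L}\pi(v)r(v)\langle M_vb\rangle+\sum_{|w|=L}\pi(w)V_n(M_wb)\Big\}.\tag{2}$$

Throughout we fix

$$\varepsilon=\frac{\gamma^2}{33T^2},\qquad L=\Big\lceil\frac8{\gamma^2}\log\frac{2\sqrt S}{\varepsilon}\Big\rceil.$$

For $|w|=L$, let $b_w=M_w\mathbf 1/\langle M_w\mathbf 1\rangle$ be the posterior after $w$ under the uniform prior. If $M_w=0$, let $b_w$ be any belief.

## 3 Warm-Up: From Diameter to Span

In this section we show that no belief is much better than any other in the long run. We need the fact that an observable filter forgets its prior.

**Lemma 1.** *Under Assumption 1, for every policy $\pi$ and every $x\in\mathbb R^S$,*

$$\sum_{|w|=L}\pi(w)\,\big\|M_wx-\langle M_wx\rangle b_w\big\|_1\le\varepsilon\|x\|_1.$$

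Exponential forgetting is due to Golowich et al. (2022a), with a window of order $\gamma^{-4}\log(S/\varepsilon)$. We give a short proof for our window length. It uses an area potential of the kind that Benoist et al. (2019) apply to quantum trajectories.

**Theorem 1.** *Under Assumption 1, $\mathrm{sp}_T\le8SD(D+L)$.*

For MDPs the span is at most $D$. The next result shows that the square in Theorem 1 is necessary, and that $D$ cannot be replaced by the diameter of the hidden MDP.

**Proposition 1.** *There are POMDPs with $A=2$ and $\gamma=1/2$ of each of the following kinds.*

1. *For each integer $N\ge4$: $S=d=3$, $D\le2N$, and $\mathrm{sp}_T\ge T/2$ for $T=\lfloor N^2/12\rfloor$.*
2. *For each integer $N\ge3$: $S=d=2N+1$, the hidden MDP has diameter $O(N)$, and $\mathrm{sp}_T\ge T/2$ for $T=\lfloor(4/3)^N/2\rfloor$.*

**Proof sketch for Theorem 1.** From the worst belief, the agent can be in the best state $s^\star$ at a predetermined time with probability at least $p=1/(4SD)$. It then acts for $L$ rounds as though it were there. By Lemma 1, it now hardly matters whether the agent knew it was at $s^\star$. This maneuver recovers a $p$ fraction of the span in $O(D+L)$ rounds. It cannot beat optimal play, so $p\cdot\mathrm{sp}_T=O(D+L)$.

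## 4 An Oracle-Free Algorithm with Square-Root Regret

We now present IV-UCRL. Section 4.1 gives the algorithm and its regret bound, and Section 4.2 implements its planning step.

The algorithm receives a bound $B\ge\mathrm{sp}_T$ and a confidence level $\delta\in(0,1)$. We may take $B\le T$. We also assume $L\le T$, since otherwise the regret bound is trivial. The parameters are

$$K=\lfloor T/L\rfloor,\qquad G=\frac{B+L}\gamma,\qquad\kappa=\frac{6\sqrt d}\gamma,\qquad\lambda=16G\kappa,$$

$$m=\lceil S\log_2(1+T)\rceil+2,\qquad\iota=\log\frac{12dAT^2}\delta,\qquad\beta(n)=12\sqrt{n\iota}+3C.$$

### 4.1 Algorithm and Statistical Guarantees

**Linear constraints.** For a letter $i=(o,a)$, define

$$W_i=\{(\Phi x,\Phi M_ix):x\in\mathbb R^S\}\subseteq\mathbb R^{2d},\qquad X_{t,i}=\big(\mathbf e_{o_t},\ \mathbb 1\{o_t=o\}\,\mathbf e_{o_{t+1}}\big).$$

Suppose that, before seeing $o_t$, the learner commits to answering $o$ with $a$. Without corruption, the conditional mean of $X_{t,i}$ then lies in $W_i$, whatever the history.

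The learner stores what it knows about $W_i$ in a matrix $\Lambda_i\succeq I$, which should grow only along $W_i$. Let $\Pi_i$ be the orthogonal projector onto $W_i^\perp$. We call the matrices *valid* if $\mathrm{tr}(\Pi_i(\Lambda_i-I))\le1$ for every $i$.

**Flows.** Time is divided into $K$ blocks of $L$ rounds. A *flow* $q$ assigns a vector $q(w)\in\mathbb R^d_+$ to each word of length at most $L$, subject to

$$\langle q(\emptyset)\rangle=1,\qquad\langle q(woa)\rangle=q(w)_o.$$

Every environment induces a flow on a block: $q(w)_o$ is the probability of the observations in $w$ followed by $o$, when the actions in $w$ are played. For every policy and every $n\le L$, we have $\sum_{|w|=n}\pi(w)\langle q(w)\rangle=1$. For $v=wi$, we write $q[v]=(q(w),q(v))\in\mathbb R^{2d}$ and $\Lambda_v=\Lambda_i$.

**Plans.** A plan is a finite controller with nodes $(k,y)$, where $0\le k\le K$ and $y$ ranges over a finite set $\mathcal Y$. Each node has a *certificate* $g_{k,y}\in\mathbb R^d$, with $g_{0,y}=0$. A *block strategy* $\sigma=(\pi,z,\nu)$ consists of:

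- a policy $\pi$ for $L$ rounds;
- instruments $z(v)\in\mathbb R^{2d}$ with $\|z(v)\|_{\Lambda_v}\le\pi(v)$, for $1\le|v|\le L$;
- weights $\nu(w,y')\ge0$ with $\sum_{y'\in\mathcal Y}\nu(w,y')=\pi(w)$, for $|w|=L$.

Its payoff in layer $k\ge1$ is the bilinear function

$$F_k(\sigma,q)=\sum_{1\le|v|\le L}\Big(\pi(v)r(v)\langle q(v)\rangle+\lambda\,z(v)^\top q[v]\Big)+\sum_{|w|=L}\sum_{y'}\nu(w,y')\,g_{k-1,y'}^\top q(w).$$

**Definition 2 (Plan).** A *plan* specifies the certificates, and a strategy $\sigma_{k,y}$ at each node with $k\ge1$, such that:

- **(P1)** $F_k(\sigma_{k,y},q)\ge g_{k,y}^\top q(\emptyset)$ for every flow $q$.
- **(P2)** Two entries of one certificate differ by at most $2G$. Two entries of certificates in the same layer differ by at most $5G$.

The *gain* of the plan is $\rho=\max_{k\ge1,\,y}\min_og_{k,y}(o)/k$. A maximizing node is its *start node*.

> **Algorithm 1: IV-UCRL**
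>
> For each letter $i$, set $\Lambda_i=I$ and begin its first *phase*. Compute a plan with Algorithm 2 and go to its start node. For each of the $K$ blocks, let $(k,y)$ be the current node, let $\sigma_{k,y}=(\pi,z,\nu)$ and $w=\emptyset$, and do the following.
>
> 1. In each round $t$ of the block:
>    - Before reading $o_t$, draw for every $o$ an action $\bar a_t(o)$, equal to $a$ with probability $\pi(woa)/\pi(w)$.
>    - Call the $d$ letters $i=(o,\bar a_t(o))$ *active*, and set $\zeta_{t,i}=z(wi)/\pi(wi)$.
>    - Read $o_t$, play $a_t=\bar a_t(o_t)$, and append $(o_t,a_t)$ to $w$.
> 2. Draw $y'$ with probability $\nu(w,y')/\pi(w)$. Move to $(k-1,y')$, or to the start node if $k=1$.
> 3. For each $i$, let $Z=\sum_t\zeta_{t,i}X_{t,i}^\top$. The sum is over the rounds of the current phase of $i$ in which $i$ was active, omitting the round just played. Let $n$ be the number of terms. If $\mathrm{tr}(\Lambda_i^{-1}Z^\top\Lambda_iZ)>m\beta(n)^2$, set
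> $$\Lambda_i\leftarrow\Lambda_i+\frac{Z^\top\Lambda_iZ}{m\beta(n)^2}$$
> and begin a new phase of $i$ with the next block.
> 4. If any matrix changed, compute a new plan and go to its start node.
>
> Play the last $T-KL$ rounds arbitrarily.

**Theorem 2.** *Suppose that Assumption 1 holds, $\mathrm{sp}_T\le B$, and the corruption is at most $C$. With probability at least $1-\delta$, Algorithm 1 runs in time $(dA)^{O(L)}$ and satisfies*

$$\mathrm{Reg}(T)=\widetilde O\left(\frac{(B+\gamma^{-2})\,Sd^2}{\gamma^2}\Big(\frac{\sqrt{AT}}\gamma+A\sqrt S\,C\Big)\right).$$

*For an uncorrupted POMDP of diameter $D$, the choice $B=\min\{T,\,8SD(D+L)\}$ gives*

$$\mathrm{Reg}(T)=\widetilde O\Big(D(D+\gamma^{-2})\,S^2d^2\gamma^{-3}\sqrt{AT}\Big).$$

**Key features of Algorithm 1.**

- *Optimal rate in $T$.* MDPs are the case $\Phi=I$, so the $\Omega(\sqrt{DSAT})$ lower bound of Jaksch et al. (2010) applies.
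- *Few policy changes.* The algorithm computes at most $dAm=O(dAS\log T)$ plans.
- *Episodic problems are a special case.* Given a horizon $H$, add the step index to the state and the observation, and restart after step $H$. This preserves Assumption 1 and gives $\mathrm{sp}_T\le2H$. Online-to-batch conversion then yields polynomial sample complexity in quasi-polynomial time, a combination that Golowich et al. (2022b) asked about.

**Proof sketch for Theorem 2.** Property (P1) holds for the real environment, whatever it is. So the reward plus $\lambda\sum\zeta_{t,i}^\top X_{t,i}$ grows by at least $\rho$ per block on average. The instrument terms for letter $i$ sum to $\mathrm{tr}\,Z$, which stays small until Step 3 fires. Each update at least doubles $\det\Lambda_i$ and barely changes $\Lambda_i$ on $W_i^\perp$. Hence there are few updates, and the matrices remain valid. It remains to find a plan with optimistic gain.

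### 4.2 Computational Efficiency

The planner takes $\mathcal Y$ to be a set of distributions over observations, which we call *anchors*. At node $(k,y)$ it solves the game

$$\max_{\sigma,\ \|h\|_\infty\le G}\ \min_q\ \Big\{F_k(\sigma,q)+h^\top(y-q(\emptyset))\Big\}.\tag{3}$$

The difficulty is to keep $\mathcal Y$ small. Flows need not satisfy Lemma 1, so their predictions can fill the simplex. We therefore allow a covering error proportional to the penalty that a flow pays. Let $\bar q(w)=q(w)/\langle q(w)\rangle$, taken to be uniform if $q(w)=0$, and define

$$\mathrm{Pen}(\pi,q)=\sum_{1\le|v|\le L}\pi(v)\|q[v]\|_{\Lambda_v^{-1}},\qquad\mathrm{Cov}(\pi,q)=\sum_{|w|=L}\pi(w)\langle q(w)\rangle\,\mathrm{dist}(\bar q(w),\mathcal Y).$$

> **Algorithm 2: AnchorPlan**
>
> Let $\mathcal Y$ contain only the uniform distribution. For $k=1,\dots,K$ and each $y\in\mathcal Y$:
>
> 1. Solve (3) to duality gap $1/T$, obtaining $(\sigma_{k,y},h)$ and a flow $q$.
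> 2. Set $g_{k,y}=h+c\mathbf 1$, where $c=\min_{q'}\{F_k(\sigma_{k,y},q')-h^\top q'(\emptyset)\}$.
> 3. If $\max_\pi\{\mathrm{Cov}(\pi,q)-6\kappa\,\mathrm{Pen}(\pi,q)\}>7\varepsilon/\gamma$, add all $\bar q(w)$ with $|w|=L$ to $\mathcal Y$ and restart the loop at $k=1$.
>
> Return the certificates and strategies of the completed pass.

**Theorem 3.** *For any matrices $\Lambda_i\succeq I$, Algorithm 2 terminates and returns a plan. If Assumption 1 holds, $\mathrm{sp}_T\le B$ and the matrices are valid, then it runs in time $(dA)^{O(L)}$ and its gain satisfies*

$$K\rho\ge\max_bV_{KL}(b)-5G.$$

The running time is controlled by the $(dA)^L$ points $\Phi b_w$. The planner does not know these points, but every restart halves the distance from one of them to $\mathcal Y$.

## 5 Additional Related Work

**Learning without resets.** Azizzadenesheli et al. (2016) obtain $\sqrt T$ regret in ergodic POMDPs, measured against memoryless policies. For known emissions, Jafarnia-Jahromi et al. (2022) give Bayesian regret bounds under assumptions on posterior concentration, and Russo et al. (2025a) give $\sqrt T$ regret under positive transitions. Regret bounds for MDPs in terms of a known span bound go back to Bartlett and Tewari (2009).

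**Computation in POMDPs.** Golowich et al. (2022a) give quasi-polynomial planning for observable POMDPs. They also show that, under the Exponential Time Hypothesis, polynomial time is impossible even when the model is known. Cai et al. (2024) obtain polynomial sample complexity in quasi-polynomial time for episodic problems in which states are revealed during training. Dobson et al. (2026) study quasi-polynomial planning for decodable POMDPs.

**Related techniques.** The subspaces $W_i$ encode the observable operator identities used by Hsu et al. (2012) and Jin et al. (2020). Hefny et al. (2015) estimate such operators with features of the past as instruments; here the planner chooses the instruments. Lemma 4 lifts value functions to observation space, as the link functions of Uehara et al. (2022) do. Algorithm 2 is a form of point-based value iteration (Pineau et al., 2003). Counting updates by determinant growth is standard for barycentric spanners (Awerbuch and Kleinberg, 2008) and linear bandits (Abbasi-Yadkori et al., 2011).

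## 6 Discussion

Communicating POMDPs with linearly independent emissions can be learned at the $\sqrt T$ rate from a single trajectory, without mixing assumptions or oracles. We leave the following questions open.

- **Sharp rates.** The span can be quadratic in $D$, but we do not know how the coefficient of $\sqrt T$ must depend on $D$, $d$ or $\gamma$.
- **Adaptivity.** Our algorithm needs upper bounds on $D$, $1/\gamma$ and $C$. Can it adapt to them at polynomial cost?
- **More states than observations.** Assumption 1 forces $S\le d$. What regret is possible without resets when only several consecutive observations are informative?

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- B. Awerbuch, R. Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- K. Azizzadenesheli, A. Lazaric, A. Anandkumar (2016). Reinforcement learning of POMDPs using spectral methods. *COLT*.
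- P. Bartlett, A. Tewari (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*.
- T. Benoist, M. Fraas, Y. Pautrat, C. Pellegrini (2019). Invariant measure for quantum trajectories. *Probability Theory and Related Fields*.
- Y. Cai, X. Liu, A. Oikonomou, K. Zhang (2024). Provable partially observable reinforcement learning with privileged information. arXiv:2412.00985.
- O. Dobson, V. Jog, C. H. M. Shiu (2026). Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778.
- E. Even-Dar, S. Kakade, Y. Mansour (2005). Reinforcement learning in POMDPs without resets. *IJCAI*.
- E. Even-Dar, S. Kakade, Y. Mansour (2007). The value of observation for monitoring dynamic systems. *IJCAI*.
- N. Golowich, A. Moitra, D. Rohatgi (2022a). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.
- N. Golowich, A. Moitra, D. Rohatgi (2022b). Learning in observable POMDPs, without computationally intractable oracles. arXiv:2206.03446.
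- E. Hazan (2016). Introduction to online convex optimization. *Foundations and Trends in Optimization*.
- A. Hefny, C. Downey, G. Gordon (2015). Supervised learning for dynamical system learning. *NeurIPS*.
- D. Hsu, S. Kakade, T. Zhang (2012). A spectral algorithm for learning hidden Markov models. *JCSS*.
- M. Jafarnia-Jahromi, R. Jain, A. Nayyar (2022). Online learning for unknown partially observable MDPs. *AISTATS*.
- T. Jaksch, R. Ortner, P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
- C. Jin, S. Kakade, A. Krishnamurthy, Q. Liu (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*.
- D. Koller, N. Megiddo, B. von Stengel (1996). Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior*.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin (2022). When is partially observable reinforcement learning not scary? *COLT*.
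- J. Pineau, G. Gordon, S. Thrun (2003). Point-based value iteration: An anytime algorithm for POMDPs. *IJCAI*.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*.
- A. Russo, A. M. Metelli, M. Restelli (2025a). Achieving $\widetilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models. *AISTATS*.
- A. Russo, A. M. Metelli, M. Restelli (2025b). Spectral learning for infinite-horizon average-reward POMDPs. *NeurIPS*.
- M. Uehara, A. Sekhari, J. Lee, N. Kallus, W. Sun (2022). Provably efficient reinforcement learning in partially observable dynamical systems. *NeurIPS*.
- Y. Xiong, N. Chen, X. Gao, X. Zhou (2022). Sublinear regret for learning POMDPs. *Production and Operations Management*.

## A Proofs and Supporting Results from Section 3

### A.1 Proof of Lemma 1

Squares, square roots and products of vectors are entrywise. For $x,x'\in\mathbb R^S_+$, let

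$$\Psi(x,x')=\Big(\langle x\rangle\langle x'\rangle-\big\langle\sqrt{xx'}\big\rangle^2\Big)^{1/2}.$$

This is the area of the parallelogram spanned by $\sqrt x$ and $\sqrt{x'}$. For probability vectors $p,p'$, apply Cauchy–Schwarz to $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ to get

$$\|p-p'\|_1\le2\Big(1-\big\langle\sqrt{pp'}\big\rangle^2\Big)^{1/2}.\tag{4}$$

*Transitions.* A stochastic matrix preserves $\langle x\rangle$ and $\langle x'\rangle$. By Cauchy–Schwarz it does not decrease $\langle\sqrt{xx'}\rangle$. So it does not increase $\Psi$.

*Observations.* Let $Q_o=\mathrm{diag}(\Phi(o,\cdot))$. We claim that

$$\sum_o\Psi(Q_ox,Q_ox')\le\sqrt{1-\gamma^2/4}\;\Psi(x,x').$$

If $\sqrt x$ and $\sqrt{x'}$ are linearly dependent, both sides vanish. Otherwise let $u,u'$ be an orthonormal basis of their span. Entrywise, $|u^2-u'^2|+|2uu'|\ge u^2+u'^2$, and the right side sums to $2$. Passing to the basis $(u\pm u')/\sqrt2$ turns $u^2-u'^2$ into $2uu'$. We may therefore assume $\|u^2-u'^2\|_1\ge1$.

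By Assumption 1, the distributions $p=\Phi u^2$ and $p'=\Phi u'^2$ satisfy $\|p-p'\|_1\ge\gamma$. The map $Q_o^{1/2}$ multiplies areas in this plane by at most $\|Q_o^{1/2}u\|_2\|Q_o^{1/2}u'\|_2=\sqrt{p_op'_o}$. Summing over $o$ and applying (4) proves the claim.

*Iteration.* Since $\sum_a\pi(woa)=\pi(w)$, induction on the length gives

$$\sum_{|w|=L}\pi(w)\Psi(M_w\mathbf e_s,M_w\mathbf 1)\le\sqrt S\,(1-\gamma^2/4)^{L/2}\le\varepsilon/2.$$

As $\langle M_w\mathbf e_s\rangle\le\langle M_w\mathbf 1\rangle$, inequality (4) gives $\|M_w\mathbf e_s-\langle M_w\mathbf e_s\rangle b_w\|_1\le2\Psi(M_w\mathbf e_s,M_w\mathbf 1)$. This proves the lemma for $x=\mathbf e_s$. Linearity and the triangle inequality give the general case. ∎

### A.2 Proof of Theorem 1

Fix $n\le T$. Let $v^+$ and $v^-$ be the maximum and minimum of $V_n$ over beliefs. By convexity, $v^+=V_n(\mathbf e_{s^\star})$ for some state $s^\star$. Let $b$ attain $v^-$, and pick $s$ with $b_s\ge1/S$.

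By Markov's inequality, some policy started at $s$ visits $s^\star$ within $2D-1$ actions with probability at least $1/2$. So for some fixed $0\le j\le2D-1$, it is at $s^\star$ after exactly $j$ actions with probability at least $1/(4D)$.

Run this policy from $b$ for $j$ rounds. The state then has law $b'=p\,\mathbf e_{s^\star}+(1-p)b''$, where $p=1/(4SD)$ and $b''$ is a belief. Rewards lie in $[0,1]$, and the agent may discard its history at this point. Hence

$$v^-+L+2D-1\ge V_{n+L+j}(b)\ge V_{n+L}(b').\tag{5}$$

Let $\pi$ attain (2) at $\mathbf e_{s^\star}$, and define the linear functional

$$J(x)=\sum_{|w|=L}\pi(w)\langle M_wx\rangle V_n(b_w).$$

For each belief $x$, Lemma 1 shows that $J(x)$ is within $n\varepsilon\le1/2$ of $\sum_{|w|=L}\pi(w)V_n(M_wx)$. By (2),

$$V_{n+L}(b')\ge J(b')-\tfrac12,\qquad J(\mathbf e_{s^\star})\ge V_{n+L}(\mathbf e_{s^\star})-L-\tfrac12\ge v^+-L-\tfrac12.$$

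Also $J(b'')\ge v^-$, because it is an average of values of $V_n$. Linearity of $J$ now gives

$$V_{n+L}(b')\ge v^-+p(v^+-v^-)-L-1.$$

Together with (5), this yields $p(v^+-v^-)\le2(D+L)$. ∎

### A.3 Proof of Proposition 1

*Part 1.* The states are *goal*, *hub* and *jail*. Jail emits its own symbol. Goal and hub emit a bit that identifies them correctly with probability $3/4$, so $\gamma=1/2$. The dynamics are as follows.

- From jail, either action leads to hub with probability $1/N$ and otherwise remains in jail.
- From goal or hub, the action *move* leads to goal with probability $1/N$ and otherwise to hub.
- The action *stay* fixes goal and sends hub to jail.

The reward is $1$ for playing *stay* outside jail, and $0$ otherwise. Repeating *move* reaches hub and goal in at most $2N$ expected steps each. Alternating *move* and *stay* reaches jail in at most $3$. So $D\le2N$, and clearly $V_T(\mathbf e_{\rm goal})=T$.

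Now start in jail. Call a rewarded round an *attempt* if *stay* has not previously been played at goal. An attempt *succeeds* if the state is goal. Before a success, goal can be reached only by a *move* in the preceding round. By Bayes' rule, each attempt succeeds with conditional probability at most $3/N$.

A failed attempt leads to jail. So the number of attempts is at most the number of exits from jail, whose mean is at most $T/N$. Therefore

$$V_T(\mathbf e_{\rm jail})\le T/N+T\cdot3T/N^2\le T/2.$$

*Part 2.* Take a corridor of $N$ stages followed by a goal. On each arrival at a stage, the state receives a fresh uniform bit. The stage and the goal are observed exactly, and the bit is reported correctly with probability $3/4$. Playing the bit advances one stage, and the other action returns to stage 1. The goal pays $1$ and the corridor pays $0$. At the goal, one action stays and the other returns to stage 1.

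An agent that sees the state reaches any state in $O(N)$ expected steps. A policy started from the uniform belief on stage 1 needs $N$ consecutive correct guesses. It therefore reaches the goal within $T$ rounds with probability at most $T(3/4)^N\le1/2$. Its value is at most $T/2$, whereas the goal has value $T$. ∎

## B Proofs and Supporting Results from Section 4.1

This appendix uses Theorem 3, which is proved independently in Appendix C. We regard $o_t$ as drawn after $\bar a_t(\cdot)$. This does not change the process, since the environment cannot see $\bar a_t(\cdot)$. If $KL=T$, we draw one extra uncorrupted observation for the analysis.

Plans are recomputed whenever a matrix changes, so we always have $\|\zeta_{t,i}\|_2\le\|\zeta_{t,i}\|_{\Lambda_i}\le1$. Also $\|X_{t,i}\|_2\le\sqrt2$.

### B.1 Supporting Results

We use the following inequality (Pinelis, 1994, Theorem 3.5). If a martingale in a Hilbert space starts at $0$ and has $n$ increments of norm at most $c$, then its norm exceeds $c\sqrt{2n\iota}$ with probability at most $2e^{-\iota}$.

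**Lemma 2.** *With probability at least $1-\delta/2$, the matrices are always valid, each is updated fewer than $m$ times, and*

$$\Xi:=\sum_{t\le KL}\ \sum_{i\text{ active}}\zeta_{t,i}^\top X_{t,i}\le\sqrt{2dm}\,\Big(12d\sqrt{AmT\iota}+3dAmC\Big)+\sqrt2\,dAm(L+1).$$

*Proof. Step 1: concentration.* We show that, with probability at least $1-\delta/2$, every check in Step 3 of Algorithm 1 satisfies

$$\|\Lambda_i^{1/2}Z\,\Pi_i\|_F\le\beta(n).\tag{6}$$

Let $i=(o,a)$ be active in round $t$. Put

$$\begin{aligned}X^{(0)}&=(\Phi\mathbf e_{s_t},\ \Phi M_i\mathbf e_{s_t}),&X^{(1)}&=(\mathbf e_{o_t},\ \mathbb 1\{o_t=o\}\Phi P_a\mathbf e_{s_t}),\\X^{(2)}&=(\mathbf e_{o_t},\ \mathbb 1\{o_t=o\}\Phi\mathbf e_{s_{t+1}}),&X^{(3)}&=X_{t,i}.\end{aligned}$$

These vectors have Euclidean norm at most $\sqrt2$, and $\Pi_iX^{(0)}=0$. The vectors $X^{(1)},X^{(2)},X^{(3)}$ become determined at the draws of $o_t,s_{t+1},o_{t+1}$, respectively. If the draw is nominal, the conditional mean of $X^{(j)}$ is $X^{(j-1)}$. For $j=2$, this uses that $o_t=o$ implies $a_t=a$. Corrupting the draw moves the mean by at most $\sqrt2$ times the payment.

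Fix $i$, a possible starting round of a phase, and $n\ge1$. Sum

$$\Lambda_i^{1/2}\zeta_{t,i}\,(X^{(j)}-X^{(j-1)})^\top\Pi_i$$

over the first $n$ active rounds of that phase, padding with zeros if there are fewer. Both $\Lambda_i^{1/2}\zeta_{t,i}$ and the inclusion of round $t$ are determined before $o_t$ is drawn. So for each $j\in\{1,2,3\}$, the sum is a drift term plus a martingale with $n$ increments of Frobenius norm at most $2\sqrt2$.

Each draw is charged at most twice, so the three drifts have total norm at most $2\sqrt2\,C\le3C$. Each martingale has norm at most $4\sqrt{n\iota}$, except with probability $2e^{-\iota}$. A union bound over $3dAT^2$ choices proves (6). Assume (6) from now on.

*Step 2: validity and number of updates.* By (6), each update raises $\mathrm{tr}(\Pi_i(\Lambda_i-I))$ by at most $1/m$. So $\Lambda_i$ is valid through its first $m$ updates. Each update also raises $\mathrm{tr}\,\Lambda_i$ by at most $2n^2/(m\beta(n)^2)\le n$, and hence $\mathrm{tr}(\Lambda_i-I)\le T$.

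Suppose that an $m$-th update occurs. Apply Hadamard's inequality in an orthonormal basis adapted to $W_i\oplus W_i^\perp$. Since $\dim W_i\le S$, after this update

$$\det\Lambda_i\le(1+T)^S\exp\big(\mathrm{tr}(\Pi_i(\Lambda_i-I))\big)\le e(1+T)^S<2^m.$$

But $\det(I+Q)\ge1+\mathrm{tr}\,Q$ for $Q\succeq0$, so the update condition makes each update at least double the determinant. This is a contradiction.

*Step 3: the instrument sum.* At a check that does not trigger an update,

$$\mathrm{tr}\,Z=\mathrm{tr}(\Lambda_i^{1/2}Z\Lambda_i^{-1/2})\le\sqrt{2d}\,\|\Lambda_i^{1/2}Z\Lambda_i^{-1/2}\|_F\le\sqrt{2dm}\,\beta(n).$$

The last such check in a phase omits at most $L+1$ rounds of the phase. If there is no such check, the phase has at most $L$ rounds. So a phase with $n$ active rounds contributes at most $\sqrt{2dm}\,\beta(n)+\sqrt2(L+1)$ to $\Xi$.

There are at most $dAm$ phases, and their active counts sum to at most $dT$. Cauchy–Schwarz completes the proof. ∎

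### B.2 Proof of Theorem 2

Consider block $j$. Let $R_j$ be its reward, $\Xi_j$ its contribution to $\Xi$, and $\rho_j$ the gain of its plan. Let $k_j$, $g_j$ and $\sigma_j$ be the layer, certificate and strategy of its node. Let $g_j'=g_{k_j-1,y'}$ be the certificate drawn in Step 2. Define

$$Y_j=R_j+\lambda\Xi_j+g_j'(o_{jL+1})-g_j(o_{(j-1)L+1}).$$

*Step 1: each block meets its certificate on average.* Let $\mathcal H_j$ be the learner's information just before it draws $\bar a_{(j-1)L+1}(\cdot)$. The environment does not see the learner's fresh randomness. So, given $\mathcal H_j$, it acts on this block as some flow $q$. Conditionally on $\mathcal H_j$:

- the block begins with the word $v$ with probability $\pi(v)\langle q(v)\rangle$;
- for $t=(j-1)L+|w|+1$, we have $\mathbb E\big[X_{t,i}\,\mathbb 1\{\text{the block begins with }w,\ i\text{ is active at }t\}\big]=\pi(wi)\,q[wi]$;
- the full word $w$, the draw $y'$ and the next observation $o$ occur together with probability $\nu(w,y')q(w)_o$.

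Summing these identities and using (P1),

$$\mathbb E[Y_j\mid\mathcal H_j]=F_{k_j}(\sigma_j,q)-g_j^\top q(\emptyset)\ge0.$$

By (P2), given $\mathcal H_j$, the variable $Y_j$ lies in an interval of length $L+2\sqrt2\lambda dL+7G\le3\lambda dL$. It is determined before block $j+2$ begins. Apply the Azuma–Hoeffding inequality separately to even and odd $j$. With probability at least $1-\delta/2$,

$$\sum_jY_j\ge-3\lambda dL\sqrt{2K\log(4/\delta)}\ge-5\lambda d\sqrt{LT\iota}.\tag{7}$$

Assume (7) and the event of Lemma 2.

*Step 2: telescoping.* Put

$$\psi_j=g_j(o_{(j-1)L+1})-k_j\rho_j,\qquad\psi_j'=g_j'(o_{jL+1})-(k_j-1)\rho_j.$$

Then $Y_j=R_j+\lambda\Xi_j-\rho_j+\psi'_j-\psi_j$.

The definition of the gain and (P2) give $\psi_j'\le2G$. At a start node, $\psi_j\ge0$. If blocks $j$ and $j+1$ use the same plan, then $\psi'_j\le\psi_{j+1}$: equality holds when $k_j>1$, and when $k_j=1$ we have $\psi'_j=0$ and the controller returns to the start node.

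Thus each plan contributes at most $2G$ to $\sum_j(\psi'_j-\psi_j)$. There are at most $dAm$ plans.

*Step 3: conclusion.* The matrices are valid, so Theorem 3 gives

$$\sum_j\rho_j\ge\max_bV_{KL}(b)-5G\ge\max_bV_T(b)-L-5G.$$

Combining this with Steps 1 and 2,

$$\mathrm{Reg}(T)\le L+5G+2GdAm+\lambda\Xi+5\lambda d\sqrt{LT\iota}.$$

If $T\ge AL$, then $AL\le\sqrt{ALT}$, and Lemma 2 yields

$$\mathrm{Reg}(T)=O\Big(\lambda d^{3/2}m\big(\sqrt{ALT\iota}+A\sqrt m\,C\big)\Big).$$

If $T<AL$, the same bound follows from $\mathrm{Reg}(T)\le T\le\sqrt{ALT}$. Substituting $\lambda=96\sqrt d(B+L)/\gamma^2$ proves the first regret bound, and Theorem 1 gives the second.

The algorithm makes at most $dAm$ calls to Algorithm 2. Its remaining work is polynomial in $T$ and the size of a plan. Since $T\le2^L$, the total time is $(dA)^{O(L)}$. ∎

## C Proofs and Supporting Results from Section 4.2

### C.1 Supporting Results

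In this subsection, Assumption 1 holds, $\mathrm{sp}_T\le B$, and the matrices are valid. The first lemma shows that a flow with small penalty follows the true dynamics, started from a possibly signed vector. Errors add up over the block and are not amplified from step to step.

**Lemma 3.** *For every flow $q$ there is $x\in\mathbb R^S$ such that, for all $\pi$ and $0\le n\le L$,*

$$\sum_{|w|=n}\pi(w)\|q(w)-\Phi M_wx\|_1\le\kappa\,\mathrm{Pen}(\pi,q).\tag{8}$$

*Moreover,*

$$\mathrm{Err}(\pi,q):=\sum_{|w|=L}\pi(w)\langle q(w)\rangle\,\|\bar q(w)-\Phi b_w\|_1\le2\kappa\,\mathrm{Pen}(\pi,q)+2\varepsilon/\gamma.\tag{9}$$

*Proof.* Validity gives $\|c\|_{\Lambda_i}^2\le2\|c\|_2^2$ for $c\in W_i^\perp$. So for every $\xi\in\mathbb R^{2d}$,

$$\|\Pi_i\xi\|_2^2=(\Pi_i\xi)^\top\xi\le\sqrt2\,\|\Pi_i\xi\|_2\,\|\xi\|_{\Lambda_i^{-1}}.$$

Hence $\mathrm{dist}(\xi,W_i)\le2\sqrt d\,\|\xi\|_{\Lambda_i^{-1}}$. For $v=wi$, let $\omega(v)=\mathrm{dist}(q[v],W_i)$. Then

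$$\Omega:=\sum_{1\le|v|\le L}\pi(v)\omega(v)\le2\sqrt d\,\mathrm{Pen}(\pi,q).$$

Let $x(w)$ minimize $\|q(w)-\Phi x'\|_1$ over $x'\in\mathbb R^S$, and let $\mathrm{res}(w)$ be the minimum. Set $x=x(\emptyset)$. Since $\mathrm{res}(\emptyset)\le1$, we have $\|\Phi x\|_1\le2$ and so $\|x\|_1\le2/\gamma$.

Fix $v=wi$. Choose $x'$ with $\omega(v)=\omega_1+\omega_2$, where $\omega_1=\|q(w)-\Phi x'\|_1$ and $\omega_2=\|q(v)-\Phi M_ix'\|_1$. Then $\mathrm{res}(w)\le\omega_1$ and $\mathrm{res}(v)\le\omega_2$. Assumption 1 gives

$$\|x(w)-x'\|_1\le2\omega_1/\gamma,\qquad\|x(v)-M_ix'\|_1\le2\omega_2/\gamma.$$

As $M_i$ does not expand $\ell_1$ norms, $\|x(v)-M_ix(w)\|_1\le2\omega(v)/\gamma$.

Let $E_n=\sum_{|w|=n}\pi(w)\|x(w)-M_wx\|_1$. Then $E_0=0$, and (1) gives

$$E_n\le E_{n-1}+\frac2\gamma\sum_{|v|=n}\pi(v)\omega(v).$$

So $E_n\le2\Omega/\gamma$.

We also have $\sum_{|w|=n}\pi(w)\,\mathrm{res}(w)\le\Omega$. For $n\ge1$ this follows from $\mathrm{res}(v)\le\omega(v)$. For $n=0$, note that $\mathrm{res}(\emptyset)\le\omega(v)$ for all words $v$ of length one, and that their weights sum to $d\ge1$. The left side of (8) is thus at most $\Omega+E_n\le3\Omega/\gamma$, which proves (8).

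For (9), write

$$q(w)-\langle q(w)\rangle\Phi b_w=\big(q(w)-\Phi M_wx\big)+\Phi\big(M_wx-\langle M_wx\rangle b_w\big)+\big\langle\Phi M_wx-q(w)\big\rangle\,\Phi b_w.$$

Bound the first and third terms by (8), and the second by Lemma 1. ∎

A bound on the span does not by itself bound the Lipschitz constant of $V_n$. The next lemma supplies a Lipschitz substitute on observation space.

**Lemma 4.** *There are $G$-Lipschitz functions $f_0=0,f_1,\dots,f_K$ on distributions over $\mathcal O$ with the following properties.*

1. *$f_k(\Phi b)\ge V_{kL}(b)-T\varepsilon$ for every belief $b$.*
2. *For every $k\ge1$ and every flow $q$, some policy $\pi$ satisfies*

$$f_k(q(\emptyset))\le\sum_{1\le|v|\le L}\pi(v)r(v)\langle q(v)\rangle+\sum_{|w|=L}\pi(w)\langle q(w)\rangle V_{(k-1)L}(b_w)+2G\kappa\,\mathrm{Pen}(\pi,q).$$

*Proof.* Fix $k\ge1$ and let $c=\min_bV_{(k-1)L}(b)$. For each deterministic policy $\pi$, define the linear functional

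$$\alpha_\pi(x)=\sum_{1\le|v|\le L}\pi(v)r(v)\langle M_vx\rangle+\sum_{|w|=L}\pi(w)\langle M_wx\rangle\big(V_{(k-1)L}(b_w)-c\big).$$

Since $\alpha_\pi(\mathbf e_s)\in[0,L+B]$, Assumption 1 gives $|\alpha_\pi(x)|\le G\|\Phi x\|_1$. By the Hahn–Banach theorem, $\alpha_\pi(x)=h_\pi^\top\Phi x$ for some $h_\pi$ with $\|h_\pi\|_\infty\le G$. Set

$$f_k(y)=c+\max_\pi h_\pi^\top y.$$

Property 1 follows from (2), Lemma 1, and the fact that $V_{(k-1)L}$ is $T$-Lipschitz.

For property 2, let $\pi$ attain the maximum at $q(\emptyset)$, and take $x$ from Lemma 3. By (8) with $n=0$,

$$h_\pi^\top q(\emptyset)\le\alpha_\pi(x)+G\kappa\,\mathrm{Pen}(\pi,q).$$

In both sums defining $\alpha_\pi(x)$, replace each $\langle M_vx\rangle=\langle\Phi M_vx\rangle$ by $\langle q(v)\rangle$. By (8), this changes the value by at most $(L+B)\kappa\,\mathrm{Pen}(\pi,q)\le G\kappa\,\mathrm{Pen}(\pi,q)$. The constant $c$ then cancels, because $\sum_{|w|=L}\pi(w)\langle q(w)\rangle=1$. ∎

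### C.2 Proof of Theorem 3

*The output is a plan.* Each restart adds a point at distance more than $7\varepsilon/\gamma$ from $\mathcal Y$. The simplex is compact, so the algorithm terminates. Consider its completed pass.

Step 2 gives (P1). It also shows that the entries of $g_{k,y}$ differ by at most $2G$, and that $u\mapsto g_{k,y}^\top u$ is $G$-Lipschitz on the simplex. The pair $(\sigma_{k,y},h)$ guarantees exactly $g_{k,y}^\top y$ in the game (3). So for the flow $q$ found in Step 1, the duality gap condition reads

$$g_{k,y}^\top y\ge G\|y-q(\emptyset)\|_1+\max_\sigma F_k(\sigma,q)-1/T.\tag{10}$$

Taking $\sigma=\sigma_{k,y'}$ and using (P1) gives $\max_og_{k,y}(o)\ge\min_og_{k,y'}(o)-1/T$ for all $y,y'$. So entries within a layer differ by at most $4G+1/T\le5G$. This proves (P2).

For the rest of the proof, assume the hypotheses of Section C.1.

*Optimism.* We prove by induction on $k$ that

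$$g_{k,y}^\top y\ge f_k(y)-2k/T\qquad\text{for all }y\in\mathcal Y.\tag{11}$$

The case $k=0$ is trivial. Let $k\ge1$, let $q$ be the flow in (10), and take $\pi$ from property 2 of Lemma 4. For $|w|=L$, let $y(w)$ be an anchor nearest to $\bar q(w)$. The induction hypothesis, the Lipschitz bounds and property 1 give

$$\begin{aligned}g_{k-1,y(w)}^\top\bar q(w)\ge{}&V_{(k-1)L}(b_w)-2G\,\mathrm{dist}(\bar q(w),\mathcal Y)\\&-G\|\bar q(w)-\Phi b_w\|_1-T\varepsilon-2(k-1)/T.\end{aligned}$$

Complete $\pi$ to a strategy $\sigma$ as follows. Put $\nu(w,y(w))=\pi(w)$, and choose $z(v)$ with $z(v)^\top q[v]=\pi(v)\|q[v]\|_{\Lambda_v^{-1}}$. Omitting the arguments $(\pi,q)$, property 2 gives

$$F_k(\sigma,q)\ge f_k(q(\emptyset))+(\lambda-2G\kappa)\mathrm{Pen}-2G\,\mathrm{Cov}-G\,\mathrm{Err}-T\varepsilon-2(k-1)/T.$$

Step 3 did not restart the loop, so $\mathrm{Cov}\le6\kappa\,\mathrm{Pen}+7\varepsilon/\gamma$. Insert this bound and (9). The coefficient of $\mathrm{Pen}$ becomes $\lambda-16G\kappa=0$. Since $G\le2T/\gamma$, the remaining new error is

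$$T\varepsilon+16G\varepsilon/\gamma\le33T\varepsilon/\gamma^2=1/T.$$

Now (10) and the Lipschitz property of $f_k$ prove (11).

The simplex has $\ell_1$ diameter $2$. So for any anchor $y$ and any belief $b$,

$$K\rho\ge g_{K,y}^\top y-2G\ge f_K(\Phi b)-4G-2K/T\ge V_{KL}(b)-5G.$$

The last step uses $T\varepsilon+2K/T\le3\le G$.

*Number of restarts.* Suppose that Step 3 restarts the loop, with maximizer $\pi$. By (9),

$$\mathrm{Cov}(\pi,q)>3\,\mathrm{Err}(\pi,q)+\varepsilon/\gamma.$$

Both quantities are averages under the same probability weights. So some word $w$ satisfies $\mathrm{dist}(\bar q(w),\mathcal Y)>3\theta+\varepsilon/\gamma$, where $\theta=\|\bar q(w)-\Phi b_w\|_1$.

Before the insertion, $\mathrm{dist}(\Phi b_w,\mathcal Y)>2\theta+\varepsilon/\gamma$. Afterwards it is at most $\theta$. This distance never increases and is initially at most $2$, so each $w$ plays this role at most $\lceil\log_2(2\gamma/\varepsilon)\rceil$ times.

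There are thus $O((dA)^L\log(1/\varepsilon))$ restarts, and each adds at most $(dA)^L$ anchors. The number of games solved, and the size of each, are $(dA)^{O(L)}$.

*Computational complexity.* A linear function of $\pi$, or of $q$, is optimized by backward induction on the tree of words. This implements Steps 2 and 3. It also gives best responses in (3), since the optimal $h$, $z(v)/\pi(v)$ and $\nu(w,\cdot)/\pi(w)$ against a fixed flow are explicit.

For Step 1 we use the online conditional gradient method (Hazan, 2016, Chapter 7). It is deterministic and makes one linear optimization per iteration. Its regret after $N$ iterations is $O(RR'N^{3/4})$, where $R$ is the Euclidean diameter of the domain and $R'$ bounds the gradient norms. Run it for the flow player against best responses. The payoff is affine in each player's variables, so the averaged iterates have duality gap $O(RR'N^{-1/4})$.

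Since $\mathrm{Pen}\le(d+1)L$, certificate entries grow in absolute value by $O(\lambda dL)$ per layer. Hence $R$ and $R'$ are $(dA)^{O(L)}$, and $(dA)^{O(L)}$ iterations reach gap $1/T$. ∎
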